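\documentclass[pre]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Thresholds for Signal Recovery from Time Series\\ Measured through Unknown Heterogeneous Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When each component of a time series is read through its own convolution kernel, as in calcium imaging, Principal Component Analysis misses the latent modes even without noise. We determine when this loss is intrinsic. For $N$ components, $T$ time steps, $K$ modes and $S$ samples, we prove that generic noiseless data calibrate exactly $\min\{(N-1)(T-1),(N-K)(ST-K)\}$ kernel parameters. This gives necessary and sufficient conditions for recovery up to finitely many solutions, both for rational kernels and for completely arbitrary ones. In the latter case one more component makes the solution unique, apart from a known exception. With arbitrary kernels one sample is never enough, whereas two are enough for up to $0.38\,N$ modes when $T=N$ is large. The result also gives the exact numbers of points and views required for projective reconstruction in every dimension. Finally, for fixed $K$, two samples and noise variance $\sigma^2$, a polynomial-time estimator recovers modes and trajectories through arbitrary kernels when $\sigma^4\ll\min(N,T)$, and this condition is necessary.
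\end{abstract}

\maketitle

\section{Introduction}

Recordings of large systems are commonly summarized by a few modes and by the trajectory of the system along them. In neuroscience, this description has become a standard way to compare populations, tasks and animals \cite{Cunningham}. It is usually obtained with Principal Component Analysis (PCA), whose accuracy is well understood when the data are a low-rank signal plus noise \cite{Hoyle,BBP}. Yet the same neural population can display different modes when recorded by electrophysiology and by calcium imaging \cite{Wei}. One reason is that imaging filters the activity of each neuron with a slow kernel, which is unknown and differs between neurons.

Legenkaia, Bourdieu and Monasson \cite{LBM} modeled this situation. In their model, the value of component $i$ at time $t$ in sample $a$ is
\begin{equation}\label{eq:model}
s^{(a)}_{i,t}=\sum_\tau F_{i,\tau}\;\e_i\cdot\mathbf{x}^{(a)}_{t-\tau}+z^{(a)}_{i,t}\ ,
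\end{equation}
where $\e_i\in\R^K$ lists the weights of the component on the $K$ modes, $\mathbf{x}^{(a)}$ is the latent trajectory, $F_i$ is the kernel and $z$ is noise. With the replica method they computed the error of PCA on the sample average, and found that it does not vanish with the noise when the kernels are heterogeneous. Their calculation leaves open whether the information on the modes has been destroyed by the probes, or is merely missed by PCA.

Earlier results on blind deconvolution answer this question under additional structure. Multichannel methods treat one source \cite{Xu}, or several sources with kernels so short that $K$ times their length is below $T$ \cite{Abed}. Sharp sample complexities are known when the signals lie in \emph{known} subspaces \cite{Li,Kech}. In Eq.~\eqref{eq:model} the subspace is the unknown, and the kernels may be as long as a sample. In this work we obtain the following answers.
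\begin{enumerate}[label=(\arabic*)]
\item For kernels with given numbers of poles and zeros, which include the double exponentials of Ref.~\cite{LBM}, we find the exact threshold for recovery in terms of $N$, $T$, $K$ and the number $S$ of samples.
\item We also find the exact threshold when \emph{nothing} is assumed about the shape or length of the kernels. Two samples then suffice, even for an extensive number of modes. The kernels are calibrated by the sample-to-sample variability, which averaging discards.
\item For fixed $K$, we find the order of the largest noise compatible with recovery through arbitrary kernels, and reach it in polynomial time.
\end{enumerate}

Our starting point is that, in Fourier space, Eq.~\eqref{eq:model} is a problem of multi-view geometry. Components are points, frequencies are cameras, and kernels are unknown depths. Cameras of any dimension are known to be determined by sufficiently many points \cite{HS,IMU}. Counting parameters gives a necessary number of points \cite{Knill}, which is known to be correct for ordinary and planar cameras \cite{Atlas,Astrom,ADK}. To our knowledge its correctness in all dimensions had not been proved, and this is our main mathematical result.

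The model and the theorems are stated in Section~\ref{sec:model}. Section~\ref{sec:threshold} contains the calculation of the threshold, and Section~\ref{sec:noise} the analysis of noisy data. Open problems are collected in Section~\ref{sec:conclusion}.

\section{Data model and main results}\label{sec:model}

\subsection{Model definition}

In Eq.~\eqref{eq:model} we take $i=1,\dots,N$, $a=1,\dots,S$, and times modulo $T$. The kernels and the modes are shared by all samples. After a discrete Fourier transform, the data of component $i$ at frequency $\omega$ form a vector indexed by the samples,
\begin{equation}\label{eq:fourier}
y_{i\omega}=f_{i\omega}\,X_\omega\e_i+\hat z_{i\omega}\in\C^S\ .
\end{equation}
Here $f_{i\omega}=\sum_\tau F_{i,\tau}u_\omega^\tau$ with $u_\omega=\exp(-2\pi\mathrm{i}\,\omega/T)$, and the rows of $X_\omega\in\C^{S\times K}$ are the Fourier coefficients of the $S$ trajectories.

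We consider two classes of kernels. \emph{Arbitrary kernels} are only required to have $f_{i\omega}\neq0$. \emph{Rational kernels of order $d\ge1$} have
\begin{equation}\label{eq:rational}
f_{i\omega}=\prod_{b=1}^d(1-\zeta_{ib}\,u_\omega)^{\pm1}\ ,\qquad \zeta_{ib}\in(-1,1)\ ,
\end{equation}
with prescribed signs and unknown $\zeta_{ib}$. A difference of two exponentials has two poles, up to a gain and a unit delay that can be absorbed in $\e_i$ and $\mathbf{x}$.

\subsection{Observables of interest}

A \emph{decomposition} of noiseless data is a choice of real kernels in the class, of $K$ modes and of trajectories that reproduces the data. With arbitrary kernels, the data are unchanged by the gauge transformations
\begin{equation}\label{eq:gauge}
\e_i\to g_i\,A\e_i\ ,\qquad X_\omega\to H_\omega\,X_\omega A^{-1}\ ,\qquad f_{i\omega}\to f_{i\omega}/(g_iH_\omega)\ .
\end{equation}
The matrix $A\in GL_K(\R)$ changes the latent basis, $g_i\ne0$ is the gain of probe $i$, and $H$ is an invertible real filter common to all probes. No method can resolve these ambiguities. For rational kernels we count decompositions up to $A$ only.

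``Almost every'' refers to Lebesgue measure on the modes and the $S$ trajectories. In Ref.~\cite{LBM} the trajectories are Gaussian fluctuations around a common mean. If these fluctuations have a density, the statements below hold for any mean trajectory, however small the fluctuations are.

\subsection{Threshold for noiseless data}

\begin{theorem}\label{th:main}
Let $N>K\ge2$, $T\ge2$, $ST>K$, and
\begin{equation}\label{eq:D}
D=\min\big\{(N-1)(T-1),\ (N-K)(ST-K)\big\}\ .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item \emph{Arbitrary kernels.} For almost all modes and trajectories, and for all kernels, the number of decompositions up to \eqref{eq:gauge} is finite if
\begin{equation}\label{eq:thr}
(N-K)(ST-K)\ \ge\ (N-1)(T-1)\ ,
\end{equation}
and there is a continuum of them otherwise. If $N-1>K$, if \eqref{eq:thr} holds with $N-1$ in place of $N$, and if $(S,T)\ne(2,K)$, the decomposition is unique up to \eqref{eq:gauge}.
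\item \emph{Rational kernels of order $d$.} For almost all modes, trajectories and $\zeta_{ib}$, the number of decompositions up to $A$ is finite if $Nd\le D$, and there is a continuum of them otherwise.
\end{enumerate}
\end{theorem}

The proof applies unchanged to any set of frequencies closed under $\omega\to-\omega$, with $T$ the size of the set. We list four consequences.

\vskip .2cm\noindent{\bf Two samples.} Condition \eqref{eq:thr} always fails for $S=1$. For $S=2$ it reads
\begin{equation}
(N-2K+1)(T-K+1)\ \ge\ (K-1)(K-2)\ .
\end{equation}
Thus $2K+1$ components give a unique decomposition when $T\ge K^2$. For $N=T\to\infty$, the transition occurs at $K/N=(3-\sqrt5)/2\simeq0.382$.

\vskip .2cm\noindent{\bf Removal of the error floor.} Take the kernels $F_{i,\tau}=\zeta_{i1}^\tau-\zeta_{i2}^\tau$, $\tau\ge0$, of Ref.~\cite{LBM}, with $0<\zeta_{i2}<\zeta_{i1}<1$, and suppose that two components have no time constant in common. Under the uniqueness conditions of (a), the ratios $f_{i\omega}/f_{j\omega}$ are known up to constants. They are ratios of quadratic polynomials in $u_\omega$, so for $T\ge5$ they determine all the time constants. The kernels are then known exactly. The modes and the unconvolved trajectories are known up to the choice of latent basis.

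\vskip .2cm\noindent{\bf One sample.} For $S=1$ and $d=2$ the condition in (b) is $(N-K)(T-K)\ge2N$. The mean trajectory simulated in Ref.~\cite{LBM} has $K=2$ and two harmonics, that is, four Fourier coefficients. A generic trajectory of this type misses the threshold for every $N$. With a third harmonic the threshold is met from $N=4$ on.

\vskip .2cm\noindent{\bf Projective reconstruction.} The proof shows that the variety of images of $N$ points of $\Pj^{K-1}$ in $T$ linear projections to $\Pj^{S-1}$ has dimension
\begin{equation}
\min\big\{NT(S-1),\ N(K-1)+T(KS-1)-(K^2-1)\big\}\ ,
\end{equation}
with no exceptional case. For $K=4$, $S=3$, condition \eqref{eq:thr} gives the classical seven points in two views and six points in three views.

\subsection{Threshold for noisy data}

We now fix $K\ge2$ and $S=2$, with arbitrary kernels. We use a set of $T_0$ frequencies with $0<\omega<T/2$, and let $N,T_0\to\infty$. The vectors $\hat z_{i\omega}$ are independent circular Gaussians with covariances $\sigma_{i\omega}^2I_2$. This describes stationary periodic noise whose spectrum is unknown and depends on the component. Only a bound $\sigma\ge\sigma_{i\omega}$ is given, and it may grow with $N$.

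We normalize $\|\e_i\|=\|X_\omega\|_F=1$, absorb the norms in $f_{i\omega}$, and call $w_{i\omega}=\|f_{i\omega}X_\omega\e_i\|^2$ the signal power. We assume that
\begin{itemize}
\item[(H1)] the empirical laws of the $\e_i$ and of the $X_\omega$ converge weakly to laws $\mu$ and $\nu$, which give zero mass to the zero set of every nonzero homogeneous polynomial;
\item[(H2)] the average of $w_{i\omega}^2$ over $(i,\omega)$ stays bounded, and the upper limit of the fraction of pairs with $w_{i\omega}<\delta$ tends to zero with $\delta$.
\end{itemize}
The error of an estimator, modulo the gauge, is
\begin{equation}
\mathcal E=\inf_{B\in GL_K(\R)}\Big\{\frac1N\sum_i\sin^2\angle(B\hat\e_i,\e_i)+\frac1{T_0}\sum_\omega\sin^2\angle(\hat X_\omega B^{-1},X_\omega)\Big\}\ ,
\end{equation}
where the estimates are nonzero and angles are taken between real or complex lines.

\begin{theorem}\label{th:noise}
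\begin{enumerate}[label=(\alph*)]
\item There is an estimator that uses only $K$, $\sigma$ and the data, runs in time polynomial in $N$ and $T_0$, and has $\mathcal E\to0$ in probability under {\rm(H1)}, {\rm(H2)} whenever $\sigma^4/\min(N,T_0)\to0$.
\item For every $C$ there are $\delta>0$ and a prior satisfying {\rm(H1)}, {\rm(H2)} almost surely with the following property. If $\min(N,T_0)\le C\sigma^4$, every estimator has $\mathcal E\ge\delta$ with probability at least $1/2$ for large $N$ and $T_0$.
\end{enumerate}
\end{theorem}

Without kernels, PCA is consistent for $\sigma^2\ll\min(N,T_0)$. Complete ignorance of the kernels therefore replaces the tolerable noise variance by its square root.

\section{Calculation of the recovery threshold}\label{sec:threshold}

Until Section~\ref{sec:proofmain} all quantities are complex. ``Generic'' means outside a proper algebraic subset.

\subsection{The calibration map}

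Let $M$ be the $N\times ST$ matrix with blocks $M_{i\omega}=X_\omega\e_i$. It is a generic matrix of rank $K$. The tangent space $\mathcal T_M$ to the rank-$K$ matrices consists of the matrices with blocks $X_\omega\dot\e_i+\dot X_\omega\e_i$, and has codimension $(N-K)(ST-K)$. An infinitesimal relative change $\lambda_{i\omega}$ of the kernels can be compensated by the modes and trajectories exactly when it lies in the kernel of
\begin{equation}
\Phi_M:\ \C^{N\times T}\to\C^{N\times ST}/\mathcal T_M\ ,\qquad \lambda\mapsto(\lambda_{i\omega}M_{i\omega})_{i,\omega}\ .
\end{equation}
The arrays $\lambda_{i\omega}=g_i+H_\omega$ are always in this kernel, so $\rank\Phi_M\le D$.

\begin{proposition}\label{prop:rank}
For generic $M$, $\rank\Phi_M=D$.
\end{proposition}

We use the abbreviations
\begin{equation}
k=K-1,\quad h=S-1,\quad r=k-h,\quad n=N-K-1,\quad c=Th-k\ ,
\end{equation}
for which $(N-1)(T-1)-(N-K)(ST-K)=Tr-nc$.

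\subsection{Reduction to a linear system}

Choose $\e_1,\dots,\e_K$ as the standard basis, and relabel the other components by $j=0,\dots,n$. We multiply vectors of $\C^K$ entrywise, write $\one$ for the unit, and set $V=\C^K/\C\one$. Let $\alpha_j=1/\e_j$ and $\mathcal C_\omega=\ker X_\omega$, and let $L_{j\omega}$ be the image of $\alpha_j\mathcal C_\omega$ in $V$.

An array $\lambda$ is in $\ker\Phi_M$ when $\lambda_{i\omega}X_\omega\e_i=X_\omega\dot\e_i+\dot X_\omega\e_i$ for some $(\dot\e,\dot X)$. This pair is unique if we require $\dot\e_1=\dots=\dot\e_K=0$. The first $K$ rows then give $\dot X_\omega=X_\omega\,\mathrm{diag}(q_\omega)$, with $q_\omega=(\lambda_{1\omega},\dots,\lambda_{K\omega})$. Writing $\dot\e_j=-p_j\e_j$, the other rows give $q_\omega-p_j-\lambda_{j\omega}\one\in\alpha_j\mathcal C_\omega$, which determines $\lambda_{j\omega}$ from $p$ and $q$.

Adding multiples of $\one$ to the $p_j$ and $q_\omega$, and translating them all by one vector, accounts for $N+T-1$ dimensions. Hence $\dim\ker\Phi_M=N+T-1+\varphi$, where $\varphi$ is the dimension of the space of solutions of
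\begin{equation}\label{eq:system}
q_\omega-p_j\in L_{j\omega}\quad\text{for all }j,\omega\ ,\qquad p_j,q_\omega\in V\ ,\qquad p_0=0\ .
\end{equation}
Proposition~\ref{prop:rank} states that $\varphi=(Tr-nc)_+$. This is clear for $S=1$, where $L_{j\omega}=V$, and for $S\ge K$, where $L_{j\omega}=0$. From now on $1\le h<k$.

When every $L_{j\omega}$ has dimension $r$, system \eqref{eq:system} has $k(n+T)$ unknowns and $h(n+1)T$ equations, and the difference is $Tr-nc$. We must show that it has maximal rank. This is an open condition, so one example of invertible vectors $\alpha_j$ and $r$-dimensional spaces $\mathcal C_\omega$, with $\dim L_{j\omega}=r$, is enough.

\subsection{Degeneration to the moment curve}

Our example is close to a configuration in which the points lie on a rational normal curve and the camera centers are secant to it. For ordinary cameras this is the classical critical twisted cubic \cite{Buchanan}.

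Take a vector $v\in\C^K$ with distinct entries, distinct numbers $\theta_1,\dots,\theta_n$ different from these entries, and sets $Z_\omega\subset\C$ of size $r$ that avoid both. For vectors $\eta_{\omega t}\in\C^K$, $t\in Z_\omega$, and a small $\delta\neq0$, put
\begin{equation}\label{eq:example}
\gamma_t=\frac1{v-t}\ ,\quad \gamma^\delta_{\omega t}=\gamma_t\,(\one+\delta\eta_{\omega t})\ ,\quad \mathcal C_\omega=\spn\{\gamma^\delta_{\omega t}:t\in Z_\omega\}\ ,\quad \alpha_0=\one\ ,\quad\alpha_j=v-\theta_j\ .
\end{equation}
Let $\nu_m(t)=(1,t,\dots,t^{m-1})$. Clearing denominators shows that, in suitable bases independent of $t$, the class of $\gamma_t$ in $V$ is proportional to $\nu_k(t)$, and the vector $(1/(t-\theta_j))_{1\le j\le n}$ is proportional to $\nu_n(t)$. In particular
\begin{equation}
B_\omega=\spn\{\gamma_t:t\in Z_\omega\}\subset V
\end{equation}
has dimension $r$. It is identified with the span of the $\nu_k(t)$, $t\in Z_\omega$.

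Since $\alpha_j\gamma_t=\one+(t-\theta_j)\gamma_t$, the vectors $\gamma^\delta_{\omega t}$ form a basis of $L_{0\omega}$, and the vectors $\gamma^\delta_{\omega t}+\delta\eta_{\omega t}/(t-\theta_j)$ form a basis of $L_{j\omega}$ for $j\geq1$. Call $a_{\omega t}$ the coordinates of $q_\omega$ in the first basis, and $a_{\omega t}+\delta b_{j\omega t}$ those of $q_\omega-p_j$ in the second. After replacing $p_j$ by $\delta p_j$, system \eqref{eq:system} becomes
\begin{equation}
-p_j=\sum_{t\in Z_\omega}b_{j\omega t}\,\gamma^\delta_{\omega t}+\sum_{t\in Z_\omega}\frac{a_{\omega t}+\delta b_{j\omega t}}{t-\theta_j}\,\eta_{\omega t}\ .
\end{equation}
For small $\delta$ its solution space is no larger than at $\delta=0$. Thus $\varphi\le\varphi_0$, where $\varphi_0$ is the dimension of the space of solutions $(p,a)$ of
\begin{equation}\label{eq:limit}
p_j+\sum_{t\in Z_\omega}\frac{a_{\omega t}}{t-\theta_j}\,\eta_{\omega t}\in B_\omega\qquad(1\le j\le n,\ \text{all }\omega)\ .
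\end{equation}

Consider the natural map $\iota:V\to\bigoplus_\omega V/B_\omega$, whose target has dimension $k+c$. If $c\le0$ and $\iota$ is onto, then $\varphi_0=Tr-nc$, as required. If $c\ge1$ and $\iota$ is injective, let $Q$ be its cokernel, of dimension $c$, and let $U_\omega\subset Q$ be the image of $V/B_\omega$. The image $\bar\eta_{\omega t}$ of $\eta_{\omega t}$ is an arbitrary vector of $U_\omega$. Eliminating $p$ from \eqref{eq:limit} gives
\begin{equation}\label{eq:phi0}
\varphi_0=Tr-\dim\spn\{\bar\eta_{\omega t}\otimes\nu_n(t)\}\ ,
\end{equation}
where the span is taken in $Q\otimes\C^n$. We want it to have dimension $\min(Tr,nc)$.

\subsection{Resolution of the degenerate system}

\subsubsection{Two tools}

The first tool is the GM-MDS theorem of coding theory \cite{Lovett,Yildiz}, in the following form (Theorem 1.7 of Ref.~\cite{Lovett}). Let $Z_1,\dots,Z_m$ be sets of indeterminates, of sizes less than $k$, such that $\sum_{\omega\in I}(k-|Z_\omega|)+|\bigcap_{\omega\in I}Z_\omega|\le k$ for all nonempty $I$. For generic values of the indeterminates, the spaces of polynomials of degree less than $k$ that vanish on $Z_1,\dots,Z_m$, respectively, are in direct sum.

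We say that a family of $r$-element sets is \emph{spread} if $|\bigcap_{\omega\in I}Z_\omega|\le(k-|I|h)_+$ for all nonempty $I$. Disjoint sets are spread.

\begin{lemma}\label{lem:gp}
For a spread family with generic elements, $\dim\bigcap_{\omega\in I}B_\omega=(k-|I|h)_+$ for all nonempty $I$. Hence $\iota$ has maximal rank and, if $c\ge1$, $\dim\sum_{\omega\in I}U_\omega=\min(c,|I|h)$.
\end{lemma}

\begin{proof}
The annihilator of $B_\omega$ is the $h$-dimensional space of polynomials of degree less than $k$ that vanish on $Z_\omega$. Given $I$, discard some of its sets and add new private elements to one of the others, so that the numbers $k-|Z_\omega|$ are positive and add up to $\min(k,|I|h)$. The GM-MDS condition then holds, so the annihilators span a space of that dimension. For the last claim, $Q/\sum_{\omega\in I}U_\omega$ is the cokernel of $V\to\bigoplus_{\omega\notin I}V/B_\omega$, which has dimension $(c-|I|h)_+$.
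\end{proof}

The second tool is a symmetric form of Rado's theorem.

\begin{lemma}\label{lem:rado}
Let $W_1,\dots,W_\ell$ be subspaces of a finite-dimensional space, each with a given spanning set. Suppose that $\varrho(I)=\dim\sum_{b\in I}W_b$ is invariant under a transitive group of permutations of $\{1,\dots,\ell\}$. Then one can pick one vector from each spanning set so that the picked vectors span a space of dimension $\min\{\ell,\dim\sum_bW_b\}$.
\end{lemma}

\begin{proof}
By the defect form of Rado's theorem \cite{Rado,Oxley}, the largest attainable dimension is $\min_I\{\varrho(I)+\ell-|I|\}$. This function of $I$ is submodular, so the union of its minimizers is a minimizer. The union is invariant under the group, hence empty or full.
\end{proof}

\subsubsection{Choice of the sets $Z_\omega$}

\begin{lemma}\label{lem:cover}
Let $c\ge1$, and suppose that $h\ge2$ or $n\ge T$. For generic sets $Z_\omega$, the space $\mathcal W=\sum_\omega\sum_{t\in Z_\omega}U_\omega\otimes\nu_n(t)$ has dimension at least $\min(Tr,nc)$.
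\end{lemma}

\begin{proof}
Where $\iota$ is injective, $\dim\mathcal W$ is lower semicontinuous in the $Tr$ elements of the sets. It is therefore enough to give one family, whose sets may overlap.

For $m\ge Th$, place $m$ generic numbers on a circle. Let $Z_\omega$ be the arc of $r$ consecutive numbers that starts at position $\lfloor\omega m/T\rfloor$. Each number lies in $\lfloor Tr/m\rfloor$ or $\lceil Tr/m\rceil$ arcs. This family is spread. Indeed, if the arcs in $I$ share a point, cut the circle there. Their complements become intervals of length $m-r\geq h$ whose left ends are at least $h$ apart. These intervals cover at least $m-r+(|I|-1)h$ points, which leaves at most $k-|I|h$ common points.

We distinguish four cases. The last three cover $n<Th$, where $h\ge2$ by assumption.

\emph{Case $n\ge Th$.} Use the arcs with $m=n$. The $n$ vectors $\nu_n(t)$ form a basis of $\C^n$. If $t$ lies in $c_t$ arcs, Lemma~\ref{lem:gp} gives $\dim\mathcal W=\sum_t\min(c,c_th)\ge\sum_t\min(c,c_t)$. The integers $c_t$ differ by at most one and add up to $Tr$, so the last sum is $\min(Tr,nc)$.

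\emph{Case $n<Th$ and $c\le T-2$.} Use the arcs with $m=Th$. Since $r=(T-1)h-c$, each number lies in at least $T-1-\lceil c/h\rceil$ arcs. This is at least $\lceil c/h\rceil$, because $h\ge2$ and $c\le T-2$. By Lemma~\ref{lem:gp}, $\mathcal W$ contains $Q\otimes\nu_n(t)$ for all $m>n$ numbers $t$, so $\dim\mathcal W=nc$.

\emph{Case $c=T-1$.} Here $r=(T-1)(h-1)$ and $k=T(h-1)+1$. Split $k-1$ distinct numbers into $T$ blocks of size $h-1$, and let $Z_\omega$ be the complement of block $\omega$. The corresponding vectors $\nu_k(t)$ are independent and no number lies in all the sets, so $\iota$ is injective. Any $T-1$ of the $U_\omega$ span $Q$, because each map $V\to V/B_\omega$ is onto. So $\mathcal W$ contains $Q\otimes\nu_n(t)$ for all $k-1$ numbers, and $\dim\mathcal W\ge c\min(n,k-1)=\min(nc,Tr)$.

\emph{Case $c\ge T$.} Use disjoint generic sets, and project $\C^n$ on its first $\min(n,r)$ coordinates. The vectors $\nu_n(t)$, $t\in Z_\omega$, span the image for each $\omega$. Hence $\dim\mathcal W\ge c\min(n,r)\ge\min(nc,Tr)$.
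\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:rank}}

If $c\le0$, Lemma~\ref{lem:gp} with disjoint sets shows that $\iota$ is onto, and we are done, with $\eta=0$.

Let $c\ge1$, with $h\ge2$ or $n\ge T$, and take generic sets $Z_\omega$. The dimensions of the sums of the $Tr$ spaces $U_\omega\otimes\nu_n(t)$ then take their generic values. These values are invariant under permutations of the frequencies and of the elements within each set, and such permutations act transitively. By Lemmas~\ref{lem:rado} and \ref{lem:cover}, we can choose $\eta$ so that the span in Eq.~\eqref{eq:phi0} has dimension $\min(Tr,nc)$. Thus $\varphi\le(Tr-nc)_+$.

The case $h=1$, $n<T$ remains. We treat it with the duality between points and cameras of Carlsson and Weinshall \cite{CW}. For $h=1$ the spaces $U_\omega$ are lines, so in the argument above we may take $\eta_{\omega t}=\eta_\omega$ independent of $t$. Example \eqref{eq:example} then has the form
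\begin{equation}
\alpha_j\mathcal C_\omega=\alpha_j\beta_\omega\,\mathcal C\ ,\qquad \mathcal C=\spn(\one,v,\dots,v^{r-1})\ ,\qquad\beta_\omega=\frac{\one+\delta\eta_\omega}{\prod_{t\in Z_\omega}(v-t)}\ .
\end{equation}
Within this family, system \eqref{eq:system} is symmetric under the exchange of the $m=n+1$ indices $j$ with the $T$ indices $\omega$, since the condition $p_0=0$ only removes a common translation. We have shown that maximal rank is attained in the family when $m>T$. By symmetry it is attained when $m<T$.

Finally let $m=T$. We may assume $c=T-k\ge1$. For sizes $(m,T)$, the number of unknowns minus the number of equations is $k(k-1)-(m-k)(T-k)$. If $T<2k$, this number is nonnegative for the sizes $(T+1,T)$. The equations are then independent for those sizes, and remain so when one index $j\neq0$ is deleted. If $T\ge2k$, the number is nonpositive for the sizes $(T,T-1)$. That system has only the zero solution, and this remains true when one frequency is duplicated. \qed

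\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The Fourier transform identifies the complexified space of real trajectories with the space of all $(X_\omega)_\omega$. A property that holds for generic complex $(\e,X)$ therefore holds for almost all real modes and trajectories.

\subsubsection{Arbitrary kernels: finiteness}

The data determine the lines spanned by the blocks $M_{i\omega}$. Conversely, any $M'$ with the same lines fits the data for suitable kernels. Let $\mathcal M$ be the irreducible variety of matrices of rank at most $K$ with no zero block, and let $\pi:\mathcal M\to(\Pj^{S-1})^{NT}$ record the lines. The kernel of $d\pi$ at a generic $M$ is isomorphic to $\ker\Phi_M$. By Proposition~\ref{prop:rank}, generic fibers of $\pi$ have pure dimension $NT-D$. This also gives the dimension of the variety of images stated in Section~\ref{sec:model}.

Each fiber is a union of orbits $\{g_iH_\omega M_{i\omega}\}$, all of dimension $N+T-1$. Under \eqref{eq:thr} we have $NT-D=N+T-1$, so a generic fiber is a finite union of orbits. Moreover, a proper closed invariant subset of $\mathcal M$ has an image of smaller dimension than $\pi(\mathcal M)$, and so misses a generic fiber. Thus \emph{all} solutions are generic. In particular they have rank $K$, and their factorization is unique up to $A$.

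Two real solutions related by a complex gauge transformation are related by a real one. Indeed, $A$ maps one real projective frame to another, so it can be taken real, and then $g$ and $H$ are real too. This proves finiteness.

If \eqref{eq:thr} fails, consider the real map from kernels, modes and trajectories to data. Near a generic point its differential has a kernel of constant dimension $K^2+NT-D$, which exceeds the dimension $K^2+N+T-1$ of a gauge orbit. The constant rank theorem gives a continuum of inequivalent decompositions.

\subsubsection{Arbitrary kernels: uniqueness}

Suppose first that $S\ge K$. A generic $X_1$ is injective, so the lines of the vectors $X_1\e_i$ determine the modes up to $A$ and the gains. Since the modes contain a projective frame, each $X_\omega$ is then determined up to a scalar.

Now let $2\le S<K$. Let $\mathcal V(X)\subset(\Pj^{S-1})^T$ be the closure of the image of $\e\mapsto([X_\omega\e])_\omega$. We use the projective reconstruction theorem of Hartley and Schaffalitzky \cite{HS}, in the form of Theorem 1.1 of Ref.~\cite{IMU}. If $T(S-1)\ge K$ and $(S,T)\neq(2,K)$, two generic camera systems with the same $\mathcal V$ differ only by $A$ and by scalars $H_\omega$. The condition $T(S-1)\ge K$ means $c\ge1$, and follows from \eqref{eq:thr}, which reads $nc\ge Tr>0$.

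The first $N-1$ components leave finitely many classes of camera systems $X'$. They are all generic, and do not depend on $\e_N$. The varieties $\mathcal V(X')$ are irreducible, of the same dimension. A generic $\e_N$ therefore has its image outside every $\mathcal V(X')$ different from $\mathcal V(X)$. So any solution has $\mathcal V(X')=\mathcal V(X)$, and we may take $X'=X$.

Its modes satisfy $X_\omega\e_i'=\lambda_\omega X_\omega\e_i$ for each $i$. The array equal to $\lambda_\omega$ on row $i$, and to zero elsewhere, is then in $\ker\Phi_M$. Since \eqref{eq:thr} for $N-1$ implies \eqref{eq:thr} for $N$, this array has the form $g_i+H_\omega$. Hence $\lambda_\omega$ is constant and $\e'_i$ is proportional to $\e_i$.

\subsubsection{Rational kernels}

The logarithmic derivative of $f_{i\omega}$ with respect to $\zeta_{ib}$ is $\mp u_\omega/(1-\zeta_{ib}u_\omega)$. Let $\lambda^{(i)}(\zeta)$ be the array equal to $u_\omega/(1-\zeta u_\omega)$ on row $i$ and to zero elsewhere. The map from $(\zeta,M)$ to the data has an injective differential exactly when the $Nd$ vectors $\Phi_M(\lambda^{(i)}(\zeta_{ib}))$ are independent. This is impossible if $Nd>D$, and the constant rank theorem then gives a continuum of real solutions.

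Let $Nd\le D$. As $\zeta$ ranges over $(-1,1)$, the $\lambda^{(i)}(\zeta)$ span all arrays supported on row $i$, because the $T$ functions $u_\omega/(1-\zeta u_\omega)$ of $\zeta$ have distinct poles. Let $W_{ib}$ be the image of these arrays under $\Phi_M$. For generic $M$, the dimensions of the sums of the $W_{ib}$ are invariant under permutations of the rows, and of the index $b$ within each row. The full sum has dimension $D$. Lemma~\ref{lem:rado} gives values $\zeta_{ib}$ for which the $Nd$ vectors are independent. The rational map from $(\zeta,M)$ to the data is thus generically finite, and its generic fibers avoid the matrices of rank less than $K$. \qed

\section{Recovery from noisy data}\label{sec:noise}

The estimator has three steps. It denoises the lines spanned by the $X_\omega\e_i$, obtains the modes from null vectors, and finally solves for the trajectories. We write $P_{i\omega}$ for the orthogonal projector on $X_\omega\e_i$, and take any rank-one projector if this vector is zero.

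\subsection{Denoising of the lines}

The traceless matrices $Y_{i\omega}=y_{i\omega}y_{i\omega}^*-\frac12\|y_{i\omega}\|^2I_2$ have mean
\begin{equation}
\mathbb E\,Y_{i\omega}=w_{i\omega}\big(P_{i\omega}-\tfrac12I_2\big)\ .
\end{equation}
The noise spectrum has dropped out, and the kernel enters only through a nonnegative weight. Put $\chi=(1+\sigma^2)/\sqrt{\min(N,T_0)}\to0$ and $R=\chi^{-1/4}$. We define $\hat\Pi$ by the semidefinite program
\begin{equation}\label{eq:sdp}
\max_\Pi\ \sum_{i,\omega}\Tr(Y_{i\omega}\Pi_{i\omega})\qquad\text{subject to}\qquad\Pi_{i\omega}\succeq0\ ,\quad\Tr\Pi_{i\omega}=1\ ,\quad\|\Pi\|_*\le R\sqrt{NT_0}\ .
\end{equation}
Here $\|\Pi\|_*$ is the nuclear norm of the $2N\times2T_0$ matrix with blocks $\Pi_{i\omega}$. An additive accuracy $o(NT_0)$ is enough. The approximation argument below is a standard one for latent-variable matrices \cite{Chatterjee}.

\begin{lemma}\label{lem:denoise}
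The average of $\|\hat\Pi_{i\omega}-P_{i\omega}\|_F^2$ over $(i,\omega)$ tends to zero in mean.
\end{lemma}

\begin{proof}
Let $\Delta=Y-\mathbb EY$. Lata\l a's inequality \cite{Latala} states that a real matrix with independent centered entries $\xi_{ij}$ has expected operator norm at most a universal constant times
\[
\max_i\Big(\sum_j\mathbb E\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\xi_{ij}^4\Big)^{1/4}\ .
\]
We apply it to the real and imaginary parts of each of the four entries of the blocks. The second and fourth moments of $\Delta_{i\omega}$ are $O(\sigma^4+\sigma^2w_{i\omega})$ and $O(\sigma^8+\sigma^4w_{i\omega}^2)$. By (H2) and the Cauchy--Schwarz inequality, the row sums of $w$ are $O(T_0\sqrt N)$ and its column sums are $O(N\sqrt{T_0})$. Hence $\mathbb E\|\Delta\|=O(\sqrt{\chi NT_0})$.

Fix $\delta>0$. Move each $\e_i$ to a nearest point of a fixed $\delta$-net of the sphere, and let $\Pi^0$ be the resulting matrix of projectors. Its rank is bounded in terms of $\delta$ and $K$, and its Frobenius norm is $\sqrt{NT_0}$. So it is feasible for large sizes. Also $1-\Tr(P_{i\omega}\Pi^0_{i\omega})\le\delta^2/\|X_\omega\e_i\|^2$. The upper limit of the average of the left side is thus at most $\delta+(\mu\otimes\nu)\{\|X\e\|^2\le\delta\}$, which tends to zero with $\delta$ by (H1).

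Optimality of $\hat\Pi$ gives
\[
\sum_{i,\omega}w_{i\omega}\big(1-\Tr P_{i\omega}\hat\Pi_{i\omega}\big)\le\sum_{i,\omega}w_{i\omega}\big(1-\Tr P_{i\omega}\Pi^0_{i\omega}\big)+2R\sqrt{NT_0}\,\|\Delta\|\ .
\]
Divide by $NT_0$. The last term has mean $O(\chi^{1/4})$. The first term on the right is arbitrarily small for small $\delta$, by Cauchy--Schwarz and (H2). The second part of (H2) allows us to remove the weights on the left. We conclude with $\|\hat\Pi_{i\omega}-P_{i\omega}\|_F^2\le2(1-\Tr P_{i\omega}\hat\Pi_{i\omega})$.
\end{proof}

\subsection{Reconstruction of the modes}

Let $\e_1,\dots,\e_{2K}\in\R^K$ be in general position, meaning that any $K$ of them are independent. For $v_1,\dots,v_{2K}\in\C^2$, let $\Psi(v_1,\dots,v_{2K})$ be the determinant of the $2K\times2K$ matrix with rows $(v_{i,2}\,\e_i^\top,\,-v_{i,1}\,\e_i^\top)$. This matrix expresses the linear conditions on $X$ that $X\e_i$ be parallel to $v_i$. The form $\Psi$ is multilinear, and we view it as a vector of $\R^{4^K}$. It is a dual version, in the sense of Ref.~\cite{CW}, of the Grassmann tensors of Ref.~\cite{HS}.

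\begin{lemma}\label{lem:det}
The multilinear forms that vanish at $(X\e_1,\dots,X\e_{2K})$ for all $X\in\C^{2\times K}$ are the multiples of $\Psi$. Moreover $\Psi=\Gamma\e_{2K}$, where $\Gamma$ is an injective linear map that depends only on $\e_1,\dots,\e_{2K-1}$.
\end{lemma}

\begin{proof}
By Laplace expansion, the coefficients of $\Psi$ are zero or of the form $\pm\det(\e_I)\det(\e_{I^c})$ with $|I|=K$, and every such $I$ occurs. They are linear in $\e_{2K}$, and vanish together only if $\e_{2K}=0$. This proves the second claim. By construction $\Psi$ vanishes at the stated points.

Choose any $2K-1$ of the indices, and generic $v_i$ for them. The $2K-1$ linear conditions have a solution $X\ne0$. If $X\e_i=0$ for one of these indices, then $X$ factors through $\C^K/\C\e_i$. The other $2K-2$ conditions then force $X=0$, by the same determinant formula in dimension $K-1$. So $X\e_i$ spans the line of $v_i$ for all the chosen indices.

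The closure of the set of points $([X\e_i])_i$ in $(\Pj^1)^{2K}$ is therefore an irreducible proper subvariety that projects onto every $(\Pj^1)^{2K-1}$. It is a hypersurface whose equation involves every $v_i$. This equation divides each multilinear form that vanishes on the hypersurface, so all these forms are proportional.
\end{proof}

Draw a list $J$ of $2K-1$ reference components, independently and uniformly. For each component $j$, let $\hat\psi_j$ be a unit eigenvector for the lowest eigenvalue of
\begin{equation}
\hat G_j=\mathrm{Re}\ \frac1{T_0}\sum_\omega\Big(\bigotimes_{i\in J}\hat\Pi_{i\omega}\Big)\otimes\hat\Pi_{j\omega}\ .
\end{equation}
Let the columns of $O$ be the top $K$ eigenvectors of $\frac1N\sum_j\hat\psi_j\hat\psi_j^\top$. The estimated modes are $\hat\e_j=O^\top\hat\psi_j$, with any zero vector replaced by an arbitrary unit vector.

To analyze them, take $j$ uniform as well. The tuple $(\e_J,\e_j)$ converges in law to $\mu^{\otimes2K}$, under which it is almost surely in general position. By Lemma~\ref{lem:denoise}, replacing $\hat\Pi$ by $P$ changes $\hat G_j$ by $o(1)$ in mean. For each $\e\ne0$, the projector on $X\e$ is continuous at $\nu$-almost every $X$. So the empirical law of the $X_\omega$ can be replaced by $\nu$, uniformly over the compact set of tuples. Thus $\hat G_j=G(\e_J,\e_j)+o(1)$ in probability, where $G$ is continuous and, for real $\psi$,
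\[
\psi^\top G\,\psi=\int\frac{|\psi((X\e_i)_i)|^2}{\prod_i\|X\e_i\|^2}\,d\nu(X)\ .
\]
Here $i$ runs over the $2K$ members of the tuple. By (H1) and Lemma~\ref{lem:det}, the kernel of $G$ is the line spanned by $\Gamma\e_j$. Continuity of simple eigenvectors gives $\frac1N\sum_j\sin^2\angle(\hat\psi_j,\Gamma\e_j)\to0$ in probability.

The law of $\e_J$ is tight among configurations in general position. It therefore suffices to finish the proof along deterministic sequences for which the errors above vanish and $\e_J$ converges to such a configuration. Along them,
\[
\frac1N\sum_j\hat\psi_j\hat\psi_j^\top\to\int\frac{\Gamma\e\e^\top\Gamma^\top}{\|\Gamma\e\|^2}\,d\mu(\e)\ .
\]
By (H1) the limit has rank $K$ and the same range as $\Gamma$. So $A=O^\top\Gamma$ and its inverse stay bounded, and we may assume that $A$ converges. For all but a vanishing fraction of the components, $\hat\e_j=\pm A\e_j/\|\Gamma\e_j\|+o(1)$. The first term of $\mathcal E$ thus tends to zero for $B=A^{-1}$.

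\subsection{Reconstruction of the trajectories}

Let $\hat X_\omega$ minimize the Hermitian form
\begin{equation}
X\mapsto\frac1N\sum_j(X\hat\e_j)^*\big(I_2-\hat\Pi_{j\omega}\big)X\hat\e_j
\end{equation}
over $\|X\|_F=1$. For all but a vanishing fraction of the frequencies, this form is within $o(1)$ of
\[
X\mapsto\int\frac{|\det(XA\e,\,X_\omega\e)|^2}{\|X_\omega\e\|^2\,\|\Gamma\e\|^2}\,d\mu(\e)\ ,
\]
which depends continuously on $X_\omega$. By (H1), it vanishes only when $\det(XA\e,X_\omega\e)$ is the zero polynomial in $\e$. If $X_\omega$ has rank two, the entries of $X_\omega\e$ are coprime linear forms, so $XA$ must be a multiple of $X_\omega$. The rank is two $\nu$-almost surely. Hence the spectral gap is bounded below outside an arbitrarily small fraction of the frequencies, and the second term of $\mathcal E$ tends to zero for the same $B$.

Apart from \eqref{eq:sdp}, the estimator only diagonalizes matrices whose size depends on $K$. This proves Theorem~\ref{th:noise}(a). \qed

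\subsection{Optimality of the noise condition}

Draw the $\e_i$ and $X_\omega$ uniformly on their unit spheres, and the $f_{i\omega}$ as standard circular Gaussians, all independently. Take $\sigma_{i\omega}=\sigma$. Conditions (H1) and (H2) hold almost surely.

Given $(\e,X)$, the $y_{i\omega}$ are independent centered Gaussians with covariances $\sigma^2I_2+X_\omega\e_i\e_i^\top X_\omega^*$. The Kullback--Leibler divergence of each from pure noise is $\vartheta-\log(1+\vartheta)\le\vartheta^2/2$, where $\vartheta=\|X_\omega\e_i\|^2/\sigma^2\le\sigma^{-2}$. The mutual information between $(\e,X)$ and the data is thus $\mathcal I\le NT_0/(2\sigma^4)$. By Fano's inequality,
\begin{equation}\label{eq:fano}
\mathrm{Prob}(\mathcal E<\delta)\le\frac{\mathcal I+\log2}{\log(1/p)}\ ,
\end{equation}
where $p$ is the largest prior probability that a fixed estimate has $\mathcal E<\delta$.

Suppose that $T_0\le C\sigma^4$, so that $\mathcal I\le CN/2$. Choose finitely many hyperplanes of $\R^K$ such that two nonzero vectors with the same sign pattern have $\sin^2\angle\le\delta$. For a fixed estimate, the signs of all the $B\hat\e_i$ are those of $O(N)$ linear forms in $B$. They take $O(N^{K^2})$ joint values. Pick one configuration for each value.

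If $\mathcal E<\delta$, the true modes are within average $\sin^2\angle\le4\delta$ of one of these configurations. At least half of them are then within $8\delta$. Therefore $p\le O(N^{K^2})\,2^N\,m(8\delta)^{N/2}$, where $m(\delta)$ is the uniform measure of the set of vectors within $\sin^2\angle\le\delta$ of a given line. Since $m(\delta)\to0$, the right side of \eqref{eq:fano} is below $1/2$ for small $\delta$ and large $N$.

If $N\le C\sigma^4$, the same argument applies to the $T_0$ vectors $\hat X_\omega B^{-1}\in\R^{4K}$, which are linear in $B^{-1}$. This proves Theorem~\ref{th:noise}(b). \qed

\section{Conclusion}\label{sec:conclusion}

We have determined when heterogeneous kernels destroy the information on the latent modes. A recording calibrates exactly $D$ kernel parameters, with $D$ given by Eq.~\eqref{eq:D}. Once the kernels have at most that many, the noiseless data leave only finitely many solutions. Sample-to-sample variability was found in Ref.~\cite{LBM} to improve the modes given by PCA. Its role is in fact larger. With two different samples and enough components and frequencies, the kernels need no model at all. For a fixed number of modes this remains true, in polynomial time, up to a noise variance of order $\sqrt{\min(N,T_0)}$.

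Several questions remain. Our uniqueness statement for arbitrary kernels uses one component more than the threshold, and for rational kernels near their own threshold we prove finiteness only. Counting the solutions in these cases is open. The estimator of Section~\ref{sec:noise} has a cost exponential in $K$, and we do not know whether the extensive threshold of Theorem~\ref{th:main} can be approached efficiently. The constants in the regime where $\sigma^4$, $N$ and $T_0$ are comparable are also unknown. Finally, we have assumed linear probes and periodic convolutions. Extending the calibration to saturating indicators and to truncated trials would be the next step toward imaging data.

\end{document}
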